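# THE CONTINUOUS PART OF A MIXED MEASURE WITH AN UNKNOWN SINGULAR SET: MINIMAX BOUNDS FOR ARBITRARY FAMILIES OF NULL SETS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

We observe independent points $X_1,\dots,X_n$ of the cube $E=[0,1]^d$, with common law

$$d\mu=f\,d\lambda+d\nu ,\qquad 0\le f\le B. \tag{1}$$

Here $\lambda$ is the Lebesgue measure. The measure $\nu$ is arbitrary, except that it is carried by an unknown member of a given family $\mathcal V$ of Lebesgue null sets. We ask how accurately the two parts of (1) can be recovered, and which property of $\mathcal V$ decides the answer.

Sabre studied (1) in the plane when $\nu$ consists of finitely many atoms and densities on finitely many lines, all in known positions. He estimated $f$ at every point with windows that avoid the singular set, and noted that the method is of interest when there are few atoms and lines. In his example, the passage of tractors forces an exact linear relation between the humidity and the resistance of a soil. In practice such relations are unknown, may be numerous, and need not be linear.

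The goal of this work is to treat all families $\mathcal V$ at once, under a measurability condition only. The answer is given by one quantity,

$$\Gamma_n(\mathcal V)=\mathrm E\,\max_{V\in\mathcal V}\#\{i\le n: U_i\in V\},$$

where the $U_i$ are independent and uniform on $E$. It is the number of random points through which a member of the family can be made to pass.

Let $\mathcal V^q$ be the family of unions of $q$ members of $\mathcal V$. Our main result (theorem 3.1) states that, for every $\mathcal V$, every $q\ge\log n$ and $n$ large, the minimax risk $R_n$ for the mass of either part of (1) satisfies

$$c\left(\frac1{\sqrt n}+\frac{\Gamma_n(\mathcal V^q)}{n\log^4n}\right)\le R_n(\mathcal V^q)\le C\left(\frac1{\sqrt n}+\frac{\Gamma_n(\mathcal V^q)}{n}\right). \tag{2}$$

The constants depend only on $B$. A local version holds for the integral of $f$ over a window. For any $q\ge1$ we obtain the lower bound $c\,\Gamma_n(\mathcal V)^{q/(q+1)}/(n\log^3n)$.

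The upper bound is attained by deleting the largest subsample that lies in one admissible set. Thus, when the second term of (2) dominates, no correction of this simple rule gains more than logarithms. Estimating the weight of the singular part is then about as hard as deciding which observations come from it.

We also prove the following.

- For a fixed family, the singular mass has a uniformly consistent estimate if and only if $\Gamma_n=o(n)$.
- For a translation invariant family, the number of singular pieces compatible with uniformly consistent estimation of a smooth $f$ is $n/\Gamma_n$, up to a factor $n^{o(1)}$.
- The mass on one unknown $k$-dimensional graph with bounded $C^\alpha$ norm can be estimated at rate $n^{-1/2}$ if and only if $\alpha(d-k)\ge k$. For one unknown convex surface the condition is $d\le3$.

The bounds (2) concern all densities bounded by $B$. For Hölder densities we give a pointwise upper bound, and we do not claim that it is optimal when the term in $\Gamma_n$ dominates. We do not study computation.

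Earlier work treats particular singular parts. Unknown atoms are removed in (Saha and Ramdas, 2025) by discarding repeated values. This gives consistency for countably many atoms, and rates when the atoms are not too light. Manifolds in uniform clutter are estimated in (Genovese *et al.*, 2012), and mixtures of manifolds in (Aamari and Berenfeld, 2024). Unrestricted contamination leaves an error that does not vanish with $n$ (Liu and Gao, 2019). The order of $\Gamma_n$ was found for several geometric families in (Arias-Castro *et al.*, 2005), in connection with detection. The condition $\Gamma_n=o(n)$ is the Glivenko–Cantelli property, and our qualitative theorem 3.2 is close to its characterization in (Talagrand, 1987). We know of no earlier rate lower bound for a general family.

The deletion rule is the consensus principle of (Fischler and Bolles, 1981). The new step is a covering theorem (theorem 3.3). If one member can pass through $\Gamma$ points *selected* from a uniform sample, then about $\log n$ members can pass through an *entire* independent sample of size about $\Gamma/\log^2n$, drawn from a well spread density. Its proof borrows three ideas:

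- conditioning and entropy increments (Raghavendra and Tan, 2012; Gavalakis and Kontoyiannis, 2021);
- spread random sets, as in (Frankston *et al.*, 2021);
- the union bound of sample compression (Littlestone and Warmuth, 1986).

We combine it with moment matching (Lepski *et al.*, 1999; Wu and Yang, 2019), which was applied to one-sided contamination in (Carpentier *et al.*, 2021).

The paper is organized as follows. In the second section we separate the observations (theorems 2.1, 2.2) and estimate $f$ (theorems 2.3, 2.4). The third section contains the main result and the covering theorem. The fourth section gives the proofs, and the fifth gives examples.

## 2. KERNEL ESTIMATE OF THE DENSITY WHEN THE SINGULAR SET IS UNKNOWN

*Notation.* Throughout, $n\ge3$ and $B\ge1$ is an integer. A *family* is a collection $\mathcal V=(V_t)_{t\in T}$ of null subsets of $E$, not all empty, such that $T$ is a standard Borel space and $\{(t,x):x\in V_t\}$ is Borel. Finitely many points are *covered by* $\mathcal V$ if a single member contains them all. The covered tuples form an analytic set, so the quantities below are universally measurable.

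We denote by $\mathcal M(\mathcal V)$ the set of probability measures (1) with $\nu$ carried by a member of $\mathcal V$. For a Borel set $W\subset E$, put

$$G_n(\mathcal V,W)=\max_{V\in\mathcal V}\#\{i\le n:U_i\in V\cap W\},\qquad \Gamma_n(\mathcal V,W)=\mathrm E\,G_n(\mathcal V,W).$$

We omit $W$ when $W=E$. Clearly $\Gamma_n(\mathcal V^{ab},W)\le a\,\Gamma_n(\mathcal V^b,W)$. Unless stated otherwise, $c$ and $C$ are positive constants depending at most on $B$.

### 2.1. *The separation of the observations*

Let $S_W$ be the set of indices of the observations that fall in $W$ and come from $\nu$. Let $\widehat S_W$ be a largest set of indices whose observations fall in $W$ and are covered by $\mathcal V$. Ties are broken in a fixed order.

**Theorem 2.1.** *For every family $\mathcal V$ and every $\mu\in\mathcal M(\mathcal V)$,*

$$\mathrm E\,|\widehat S_W\triangle S_W|\le 2B\,\Gamma_n(\mathcal V,W). \tag{3}$$

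*Conversely, if $\Gamma_n(\mathcal V)\ge C\log n$, every estimate $\widetilde S$ of $S=S_E$ satisfies*

$$\sup_{\mu\in\mathcal M(\mathcal V)}\mathrm E\,|\widetilde S\triangle S|\ge c\,\Gamma_n(\mathcal V)/\log n.$$

The family need not be known. Let $\mathcal V_1,\mathcal V_2,\dots$ be a list of families, for instance with different dimensions, smoothness and numbers of pieces. Put

$$\mathrm{pen}(j)=4B\{\Gamma_n(\mathcal V_j,W)+\log j\}.$$

Let $(\hat\jmath,\widehat S_W^*)$ maximize $|I|-\mathrm{pen}(j)$ over the pairs $(j,I)$ such that the points $X_i$, $i\in I$, fall in $W$ and are covered by $\mathcal V_j$.

**Theorem 2.2.** *If $f\le B$ and $\nu$ is any singular measure, then*

$$\mathrm E\,|\widehat S^*_W\triangle S_W|\le B+\inf_j\ \inf_{V\in\mathcal V_j}\{n\,\nu(W\setminus V)+\mathrm{pen}(j)\}.$$

### 2.2. *Estimation of $f$ on and off the singular set*

Let $K$ be a bounded kernel with integral one, vanishing outside $[-1,1]^d$, and let $K_h=h^{-d}K(\cdot/h)$. When $W=x+[-h,h]^d$ is contained in $E$, we define

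$$\widehat f_n(x)=\frac1n\sum_{i\notin\widehat S_W}K_h(x-X_i).$$

**Theorem 2.3.** *For every family $\mathcal V$ and every $\mu\in\mathcal M(\mathcal V)$,*

$$\mathrm E\,|\widehat f_n(x)-f(x)|\le|K_h*f(x)-f(x)|+\|K\|_2\sqrt{\frac B{nh^d}}+2B\|K\|_\infty\frac{\Gamma_n(\mathcal V,W)}{nh^d}.$$

Suppose that $f$ is $\beta$-Hölder, that $K$ has sufficient order, and that $h=n^{-1/(2\beta+d)}$. If $\Gamma_n(\mathcal V,W)=O(\sqrt{nh^d})$, we obtain the classical rate $n^{-\beta/(2\beta+d)}$, whether or not $x$ is on the singular set.

The next theorem says how many singular pieces can be tolerated.

**Theorem 2.4.** *Let $\mathcal V$ be invariant under translations modulo 1, and let $x$ be interior to $E$. Consider the models $\mathcal M(\mathcal V^{q_n})$.*

*(i) If $q_n\Gamma_n(\mathcal V)=o(n)$, then for a suitable $h_n$ the estimate $\widehat f_n(x)$ is consistent, uniformly over $\nu$ and over any equicontinuous class of densities bounded by $B$.*

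*(ii) If $q_n\Gamma_n(\mathcal V)\ge n^{1+\varepsilon}$ for some $\varepsilon>0$, no estimate of $f(x)$ is uniformly consistent, even when $f$ is known to be constant.*

## 3. THE ESTIMATION OF THE MASSES OF THE TWO PARTS

In this section we study

$$R_n(\mathcal V,W)=\inf_{\widehat F}\ \sup_{\mu\in\mathcal M(\mathcal V)}\mathrm E\,\Big|\widehat F-\int_Wf\,d\lambda\Big|.$$

For $W=E$ this is also the risk for the singular mass $\nu(E)$. For a small cube, after division by $\lambda(W)$, it is the risk for the density at that resolution. We use the estimate

$$\widehat F_n(W)=\frac1n\#\{i\notin\widehat S_W: X_i\in W\}.$$

**Theorem 3.1.** *Let $\mathcal V$ be any family, let $q\ge1$, and assume $n\lambda(W)\ge\log^6n$. Then*

$$c\left(\sqrt{\frac{\lambda(W)}n}+\frac{\Gamma_n(\mathcal V,W)^{q/(q+1)}}{n\log^3n}\right)\le R_n(\mathcal V^q,W)\le \sqrt{\frac{B\lambda(W)}n}+\frac{2B\,\Gamma_n(\mathcal V^q,W)}n. \tag{4}$$

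*The upper bound holds for $\widehat F_n(W)$ computed with $\mathcal V^q$. If moreover $q\ge\log n$, then*

$$R_n(\mathcal V^q,W)\ge c\left(\sqrt{\frac{\lambda(W)}n}+\frac{\Gamma_n(\mathcal V^q,W)}{n\log^4n}\right). \tag{5}$$

**Theorem 3.2.** *For a fixed family, $R_n(\mathcal V)\to0$ if and only if $\Gamma_n(\mathcal V)/n\to0$.*

*Remark 3.1.* If $\Gamma_n(\mathcal V)=O(\sqrt n)$, the singular mass can be estimated at rate $n^{-1/2}$ for every finite number of pieces. By (4), this is possible only if $\Gamma_n(\mathcal V)\le n^{1/2+o(1)}$. If $\Gamma_n(\mathcal V)=o(\sqrt n)$, then by (3) our estimate has the same normal limit as the proportion computed from the true labels.

*Remark 3.2.* The risk $R_n$ is unchanged if $f$ is required to be uniformly continuous, as in Sabre's paper. Indeed, smoothing $f$ modulo 1 preserves its bound and its integral, and changes the law of the sample arbitrarily little in total variation.

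The lower bounds of this section rest on the following result.

**Theorem 3.3.** *There is an absolute constant $C_0$ with the following property. Let $\mathcal V$ be any family, let $\Gamma=\Gamma_n(\mathcal V,W)$, and let $m\ge1$ be an integer with*

$$\eta:=C_0\,m\log^2n/\Gamma\le1.$$

*There is a probability density $\rho\le C_0n/\Gamma$, vanishing outside $W$, such that for every $r\ge1$, $m$ independent points with density $\rho$ are covered by $\mathcal V^r$ with probability at least*

$$1-2m\eta^r-e^{-m/4}.$$

*Remark 3.3.* So $r$ members cover about $\Gamma^{r/(r+1)}$ independent points, up to logarithms. This exponent is the best possible for the covering problem. Cut $E$ into $n$ equal cells and let $\mathcal V$ consist of the sets with one point in each cell. Then $\Gamma_n\asymp n$, and by the birthday problem some cell receives $r+1$ points once $m\gg n^{r/(r+1)}$. We do not know whether (5) holds for all families when $q=1$.

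## 4. PROOFS

### 4.1. *Preliminary results*

A subset of a covered set is covered. Hence $G_n$ is a configuration function in the sense of (Boucheron *et al.*, 2000), and their inequality gives

$$\mathrm E\,e^{tG_n(\mathcal V,W)}\le\exp\{(e^t-1)\Gamma_n(\mathcal V,W)\},\qquad t\in\mathbb R. \tag{6}$$

By Jensen's inequality, if $\mathrm E\,e^{Y_i}\le e^{2a}$ for $i\le N$, then

$$\mathrm E\max_{i\le N}Y_i\le2a+\log N. \tag{7}$$

The assumption holds for mixtures of binomial variables with means at most $a$.

**Lemma 4.1.** *Assume $\Gamma=\Gamma_n(\mathcal V,W)\ge256\log n$, and put*

$$k=\lceil\Gamma/2\rceil,\qquad M=256\,n/k,\qquad J=\lfloor k/(128\log n)\rfloor\ \ge\ \Gamma/(512\log n).$$

*There are exchangeable random points $\xi_1,\dots,\xi_k$ of $W$, with a joint density and almost surely covered by $\mathcal V$, with the following properties. Let $g_j$ be the conditional density of $\xi_{j+1}$ given $\xi_1,\dots,\xi_j$, and let $e_j=\mathrm E\int g_j\log g_j$. Then:*

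*(a) for almost every $x$, $(g_j(x))_{0\le j<k}$ is a martingale;*

*(b) $0\le e_0\le\dots\le e_J\le4\log n$;*

*(c) $\mathrm E\int_{\{g_j>M\}}g_j\le1/16$ for $j\le J$.*

*Proof.* By (6) with $t=-1$, the event $\Omega=\{G_n(\mathcal V,W)\ge k\}$ has probability at least $1/2$. Condition on $\Omega$. Take the first set of $k$ indices whose points $U_i$ are in $W$ and are covered, and list these points in a uniformly random order. This defines $\xi_1,\dots,\xi_k$.

Summing over the possible index sets shows that $(\xi_1,\dots,\xi_k)$ has a symmetric density $p_k\le2\binom nk$. Let $p_j$ be its marginals. Put $g_j(x;u)=p_{j+1}(u,x)/p_j(u)$, with the value 0 if $p_j(u)=0$, so that $g_j=g_j(\cdot\,;\xi_1,\dots,\xi_j)$.

By exchangeability, $g_j$ is the conditional density of every $\xi_l$ with $l>j$. Applying this to $\xi_{j+2}$ gives (a).

By Jensen's inequality the $e_j$ are nonnegative and nondecreasing. Also

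$$\sum_{j<k}e_j=\mathrm E\log p_k(\xi_1,\dots,\xi_k)\le2k\log n.$$

Since $J\le k/2$, (b) follows.

For (c), let $\mathbf i$ be an ordered $j$-tuple of distinct indices. The set $\{x:g_j(x;U_{\mathbf i})>M\}$ has measure at most $1/M$. Let $Y_{\mathbf i}$ be the number of the other points $U_l$ in this set. Under the unconditioned law and given $U_{\mathbf i}$, it is binomial with mean at most $n/M$. There are at most $n^j$ tuples, so (7) gives

$$\mathrm E\int_{\{g_j>M\}}g_j=\frac{\mathrm E\,\#\{l>j:g_j(\xi_l)>M\}}{k-j}\le\frac2k\,\mathrm E\big(\max_{\mathbf i}Y_{\mathbf i}\mid\Omega\big)\le\frac4k\Big(\frac{2n}M+j\log n\Big)\le\frac1{16}.\qquad\square$$

**Lemma 4.2.** *Let $Z_1,\dots,Z_m$ be independent points of $W$ with densities $\rho_1,\dots,\rho_m$, covered by $\mathcal V$ with probability at least $9/10$. Let $w>0$ and an integer $L\ge1$ satisfy*

$$w\sum_j\rho_j\le1,\qquad m\ge40L^4,\qquad m\binom n{L+1}w^{L+1}\le\frac1{10}. \tag{8}$$

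*Then $R_n(\mathcal V,W)\ge mw/(16L^2)$. This remains true if $f$ is known to have the form $1-w\sum_ja_j\rho_j$ with $0\le a_j\le1$.*

*Proof.* Markov's inequality for polynomials gives $|p'(0)|\le2L^2\sup_{[0,1]}|p|$ when $\deg p\le L$. Hence the function $a\mapsto a$ is at uniform distance at least $1/(2L^2)$ from the span of $1,a^2,\dots,a^L$ on $[0,1]$. By the Hahn–Banach theorem, some signed measure of total variation 2 annihilates this span and has first moment at least $1/L^2$. Its positive and negative parts are probability measures $\pi_1$ and $\pi_0$ on $[0,1]$. They have equal moments of orders $2,\dots,L$, and their means differ by at least $1/L^2$.

Under hypothesis $\tau\in\{0,1\}$, draw $a_1,\dots,a_m$ independently from $\pi_\tau$, independently of the $Z_j$, and put

$$\mu=\Big(1-w\sum_ja_j\rho_j\Big)\lambda+w\sum_ja_j\delta_{Z_j}.$$

This is a probability measure, and it belongs to $\mathcal M(\mathcal V)$ when the $Z_j$ are covered. Moreover $\int_Wf=\lambda(W)-w\sum_ja_j$.

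We can generate the sample by assigning each observation to group $j$ with probability $w$, and then drawing it from

$$\rho_j\lambda+a_j(\delta_{Z_j}-\rho_j\lambda).$$

The unassigned observations come from the fixed measure $(1-w\sum_j\rho_j)\lambda$. Given the assignments, the groups are independent. Given also $a_j=a$, a group of $t$ observations has the law

$$\mathrm E_{Z_j}\big[\{\rho_j\lambda+a(\delta_{Z_j}-\rho_j\lambda)\}^{\otimes t}\big].$$

This is a polynomial in $a$ of degree at most $t$. Its linear term vanishes, because $\mathrm E\,\delta_{Z_j}=\rho_j\lambda$. For $t\le L$ its averages under $\pi_0$ and $\pi_1$ are therefore equal. By (8), the probability that some group has more than $L$ observations is at most $1/10$. So the two laws of the sample are within $1/10$ in total variation, and the two error probabilities of any test add up to at least $9/10$.

The two prior means of $\int_Wf$ differ by at least $\Delta=mw/L^2$. By Chebyshev's inequality, $\int_Wf$ deviates from its prior mean by $\Delta/4$ or more with probability at most $4L^4/m\le1/10$. Given an estimate with maximal risk $R$, choose the hypothesis whose prior mean is nearer to it. Each error probability of this test is at most $1/10+1/10+4R/\Delta$. Thus $8R/\Delta\ge1/2$. $\square$

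We note that the last condition of (8) holds whenever

$$L=\lceil\log n\rceil+2,\qquad w\le L/(8n),\qquad m\le n, \tag{9}$$

since then $\binom n{L+1}w^{L+1}\le(e/8)^{L+1}\le e^{-L-1}\le1/(20n)$.

### 4.2. *Proof of the theorem 2.1*

Let $G$ be the largest number of observations from the continuous part that lie in one set $V\cap W$. The observations indexed by $S_W$ are covered, so $|\widehat S_W|\ge|S_W|$. Therefore

$$|S_W\setminus\widehat S_W|\le|\widehat S_W\setminus S_W|\le G.$$

Give each observation an independent uniform colour in $\{1,\dots,B\}$. The continuous observations of one colour arrive with sub-density $f/B\le1$, so they can be completed to $n$ independent uniform points. Hence

$$G\le G^{(1)}+\dots+G^{(B)}, \tag{10}$$

where each term is distributed as $G_n(\mathcal V,W)$. This proves (3).

For the converse, use lemma 4.1 with $W=E$, put $\theta=J/(2n)$, and take the random measure

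$$\mu=(1-\theta)\lambda+\frac\theta k\sum_{l\le k}\delta_{\xi_l}.$$

Each singular observation is obtained by drawing an index $l$ uniformly. To classify $X_i$, reveal the other observations, their origins and their indices $l$. Let $j$ be the number of distinct indices revealed. Since $\mathrm Ej\le J/2$, we have $j\le J$ with probability at least $1/2$. By exchangeability we may call the revealed points $\xi_1,\dots,\xi_j$.

Suppose $j\le J$. Then $X_i$ is continuous with sub-density $1-\theta\ge1/2$. It is singular with a new index with sub-density $\theta(1-j/k)g_j\ge\theta g_j/2$. Since $\theta M\le1$, lemma 4.1(c) shows that, given the indices, any rule errs with probability at least

$$\frac12\,\mathrm E\int\min(1,\theta g_j)\ge\frac\theta2\,\mathrm E\int_{\{g_j\le M\}}g_j\ge\frac{15\,\theta}{32}.$$

Summing over $i$, the expected number of errors is at least $15J/128$. $\square$

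### 4.3. *Proof of the theorem 2.2*

Let $G_j$ be the variable $G$ of section 4.2 for the family $\mathcal V_j$. Fix $j$ and $V\in\mathcal V_j$, and put $I=\{i\in S_W:X_i\in V\}$. By the definition of $\widehat S^*_W$,

$$|\widehat S_W^*\triangle S_W|=|S_W|-|\widehat S^*_W|+2|\widehat S^*_W\setminus S_W|\le|S_W\setminus I|+\mathrm{pen}(j)+\sup_l\{2G_l-\mathrm{pen}(l)\}.$$

The first term has expectation $n\nu(W\setminus V)$. By (10), convexity and (6), we have $\mathrm E\,e^{G_l/B}\le e^{2\Gamma_n(\mathcal V_l,W)}$. By Jensen's inequality the supremum has expectation at most $2B\log\sum_ll^{-2}\le B$. $\square$

### 4.4. *Proof of the theorem 2.3*

If $\widehat S_W$ is replaced by $S_W$, the estimate has mean $K_h*f(x)$ and variance at most $B\|K\|_2^2/(nh^d)$. The replacement changes it by at most $\|K\|_\infty|\widehat S_W\triangle S_W|/(nh^d)$. We conclude by (3). $\square$

### 4.5. *Proof of the theorem 3.3*

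Take $C_0=2^{22}$. Since $\eta\le1$, lemma 4.1 applies and $\ell:=16m\le J$.

*Step 1: a stretch on which the conditional density changes little.* The interval $[0,J]$ contains at least $J/(2\ell)$ consecutive blocks of length $\ell$. By lemma 4.1(b), there is $j_0\le J-\ell$ such that

$$e_{j_0+\ell}-e_{j_0}\le\varepsilon/2,\qquad\text{where }\varepsilon=16\,\ell\log n/J.$$

Our choice of $C_0$ gives $28\varepsilon\le\eta$. Write $g=g_{j_0}$ and $\Psi(u)=u\log u-u+1\ge0$. By the martingale property,

$$e_{j_0+\ell}-e_{j_0}=\mathrm E\int_{\{g>0\}} g\,\Psi(g_{j_0+\ell}/g).$$

By Markov's inequality and lemma 4.1(c), with probability at least $1/4$ the points $\xi_1,\dots,\xi_{j_0}$ satisfy both

$$\int_{\{g>M\}}g\le\frac14,\qquad\mathrm E\Big(\int_{\{g>0\}} g\,\Psi(g_{j_0+\ell}/g)\ \Big|\ \xi_1,\dots,\xi_{j_0}\Big)\le\varepsilon. \tag{11}$$

Fix such values and work under the conditional law. By Fubini's theorem, we can choose them so that the sequence remains almost surely covered and contained in $W$, and so that $(g_j(x))_{j\ge j_0}$ remains a martingale for almost every $x$.

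*Step 2: the density $\rho$.* Put

$$\pi(x)=\mathrm P\Big(\min_{j_0\le j\le j_0+\ell}g_j(x)<g(x)/2\Big).$$

Where $g(x)>0$, the process $\Psi(g_j(x)/g(x))$ is a nonnegative submartingale. Also $\Psi>1/7$ on $[0,1/2]$. Doob's inequality and (11) give $\int g\pi\le7\varepsilon$. Hence the set

$$A=\{x:g(x)\le M,\ \pi(x)\le28\varepsilon\}$$

satisfies $\int_Ag\ge1/2$. We define $\rho=g1_A/\int_Ag$. Then $\rho\le2g$ and $\rho\le2M\le C_0n/\Gamma$. Moreover $\pi\le\eta$ wherever $\rho>0$.

*Step 3: extraction of an independent sample.* Run $r$ independent continuations of $\xi_1,\dots,\xi_{j_0}$ for $\ell$ rounds. Each continuation produces one point per round, and its points are covered by $\mathcal V$. Add an auxiliary sequence, numbered $r+1$, of independent points with density $\rho$.

At the start of a round, let $g^1,\dots,g^r$ be the conditional densities of the next points, and put $g^{r+1}=\rho$. Let $D_i$ be the set of $x$ for which $i$ is the first index with $g^i(x)\ge\rho(x)/4$. These sets depend only on the past, and they partition $E$. Put $b_i=\frac18\int_{D_i}\rho$.

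Examine the $r+1$ new points in order, and stop as soon as one is accepted. The point $x$ of sequence $i$ is accepted with probability

$$\frac{\rho(x)1_{D_i}(x)}{8\,g^i(x)\,(1-b_1-\dots-b_{i-1})}\le\frac47.$$

These decisions use extra randomness and do not affect the sequences.

Given the past, the new points are independent. By induction, sequence $i$ is reached with probability $1-b_1-\dots-b_{i-1}$, and it supplies an accepted point with sub-density $\rho1_{D_i}/8$. The sum over $i$ is $\rho/8$, whatever the past. The outcomes of the rounds are therefore independent. Each round yields, with probability $1/8$, a point with density $\rho$.

Keep the first $m$ accepted points, and complete them with fresh points from $\rho$ if necessary. This gives $m$ independent points with density $\rho$. They are covered by $\mathcal V^r$ unless one of two events occurs.

The first is that fewer than $m$ points are accepted. The number accepted is binomial with mean $2m$, so this has probability at most $e^{-m/4}$.

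The second is that a point of the auxiliary sequence is accepted. If $\rho(x)>0$ and $x\in D_{r+1}$, then $g^i(x)<g(x)/2$ for all $i\le r$. The continuations are independent, so this has probability at most $\pi(x)^r\le\eta^r$. The expected number of accepted auxiliary points is thus at most $\ell\eta^r/8=2m\eta^r$. $\square$

### 4.6. *Proof of the theorem 3.1*

The number of continuous observations in $W$ is binomial, with variance at most $nB\lambda(W)$. Together with (3), this gives the upper bound.

Let $x_0$ belong to some member of $\mathcal V$, and put $\delta=1/(4\sqrt{n\lambda(W)})$. Consider the densities $f_0=1/2$ and $f_1=1/2+\delta1_W$, each completed to a probability measure by an atom at $x_0$. The $\chi^2$ divergence of the second measure from the first is at most $4\delta^2\lambda(W)=1/(4n)$. The two-point bound gives

$$R_n(\mathcal V^q,W)\ge c\sqrt{\lambda(W)/n}\ge c\log^3n/n. \tag{12}$$

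Now put $\Gamma=\Gamma_n(\mathcal V,W)$ and

$$y=\frac\Gamma{C_0\log^2n},\qquad m=\Big\lfloor\frac{y^{q/(q+1)}}{40}\Big\rfloor,\qquad L=\lceil\log n\rceil+2,\qquad w=\frac L{8n}.$$

We claim that

$$R_n(\mathcal V^q,W)\ge c\,\frac{y^{q/(q+1)}}{n\log n}. \tag{13}$$

If $m<40L^4$, this follows from (12). Otherwise $m\le y\le n$, and theorem 3.3 applies with $r=q$ and $\eta=m/y$. Its failure probability is at most

$$2m^{q+1}y^{-q}+e^{-m/4}\le1/10.$$

Take all the $\rho_j$ equal to $\rho$. Then $\sum_j\rho_j\le yC_0n/\Gamma=n/\log^2n$, so $w\sum_j\rho_j\le1$. By (9), lemma 4.2 applies to $\mathcal V^q$ and gives $R_n(\mathcal V^q,W)\ge m/(128nL)$. This proves (13). The lower bound in (4) follows from (12) and (13).

Finally let $q\ge\log n$. Put $r=\lfloor\log n\rfloor$, $q_0=\lfloor q/r\rfloor$ and $\Gamma'=\Gamma_n(\mathcal V^{q_0},W)$. We have $rq_0\le q\le2rq_0$. Hence $R_n(\mathcal V^q,W)\ge R_n((\mathcal V^{q_0})^r,W)$ and $\Gamma'\ge\Gamma_n(\mathcal V^q,W)/(2\log n)$. Since $\Gamma'\le n$, we also have $(\Gamma')^{r/(r+1)}\ge\Gamma'/e$. Applying (4) to unions of $r$ members of $\mathcal V^{q_0}$ gives (5). $\square$

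### 4.7. *Proof of the theorem 3.2*

Sufficiency follows from (4). Conversely, suppose that $\Gamma_N(\mathcal V)\ge\gamma N$ for some $\gamma>0$ and infinitely many $N$. Fix $n$ and put $m=5n^2$.

Apply theorem 3.3 with $r=1$ and with such an $N$, sufficiently large, in place of $n$. It gives a density $\rho\le C_0/\gamma$ for which $m$ independent points are covered by $\mathcal V$ with probability at least $9/10$. Conditions (8) hold with $L=1$ and $w=\gamma/(C_0m)$. Hence $R_n(\mathcal V)\ge\gamma/(16C_0)$ for every $n$. $\square$

### 4.8. *Proof of the theorem 2.4*

Write $\Gamma=\Gamma_n(\mathcal V)$ and $q=q_n$. By invariance every point lies in some member, so $\Gamma\ge1$. Part (i) follows from theorem 2.3, on choosing $h_n\to0$ with $nh_n^d/(q\Gamma)\to\infty$.

For (ii), we may assume $\varepsilon\le1$ and $q=\lceil n^{1+\varepsilon}/\Gamma\rceil$. We first show that, for some $N$ between $n^{1+\varepsilon/2}$ and $2n^2$, $N$ independent uniform points are covered by $\mathcal V^q$ with probability tending to one. If $\Gamma\le\log^5n$, we take $N=q$.

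Otherwise put

$$m=\Big\lfloor\frac{\Gamma}{eC_0\log^2n}\Big\rfloor,\qquad r=\lceil3\log n\rceil,\qquad s=\lfloor q/r\rfloor,\qquad N=\lfloor sm/4\rfloor.$$

For large $n$, $N$ is in the required range and $m\ge c\log^3n$. Let $\rho$ be given by theorem 3.3, where now $\eta\le1/e$.

Take independent uniform translates $\rho_1,\dots,\rho_s$ of $\rho$ modulo 1. For each $x$, the variables $\rho_i(x)$ are independent with mean one, so

$$\mathrm P\Big(\sum_i\rho_i(x)<s/2\Big)\le\exp\{-s/(8\|\rho\|_\infty)\}\le\exp(-cn^{\varepsilon}/\log n).$$

We can therefore fix the translates so that the set $D=\{\sum_i\rho_i<s/2\}$ has measure $o(1/N)$.

Assign a uniform point $x\notin D$ to the index $i$ with probability $\rho_i(x)/\sum_l\rho_l(x)$. The points assigned to $i$ arrive with sub-density at most $2\rho_i/s$. They can thus be embedded in an independent sample from $\rho_i$ whose size is binomial with mean $2N/s\le m/2$. This size exceeds $m$ with probability at most $e^{-m/6}$. By invariance and theorem 3.3, all $N$ points are covered by $rs\le q$ members, except with probability at most

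$$o(1)+s\,(e^{-m/6}+2me^{-r}+e^{-m/4})=o(1).$$

Now apply lemma 4.2 to these $N$ uniform points, with $w=1/N$ and $L=\lceil4/\varepsilon\rceil$. Conditions (8) hold for large $n$, because $N(n/N)^{L+1}\to0$. The densities used in the lemma are constant, so $f(x)=\int_Ef$. The minimax risk for $f(x)$ is therefore at least $1/(16L^2)$. $\square$

## 5. EXAMPLES

If every set $V\cap W$ is contained in one of $N$ fixed sets of measure at most $v$, then (7) gives

$$\Gamma_n(\mathcal V,W)\le2nv+\log N. \tag{14}$$

In the other direction, suppose that there are $m\asymp n^\gamma$ disjoint cells of measure at least $c/n$, with $0<\gamma<1$, such that any choice of one point in each cell is covered by $\mathcal V$. Apply lemma 4.2 with uniform densities on the cells, $w\asymp1/n$ and $L$ as in (9). For large $n$ this gives, without taking unions,

$$R_n(\mathcal V)\ge c\,n^{\gamma-1}/\log^2n. \tag{15}$$

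In this section the constants may depend on the geometric parameters.

### 5.1. *Points, lines and curves in the plane*

For $q$ points and $q'$ lines we have $\Gamma_n\le q+2q'$, since almost surely no three uniform points are collinear. Let $f$ have bounded second derivatives and let $q+q'=O(n^{1/3})$. Theorem 2.3 gives the classical rate $n^{-1/3}$ at every interior point. Neither the positions of the points and lines nor any regularity of $\nu$ is needed.

For graphs of 1-Lipschitz functions in a square of side $2h$, with $h\ge n^{-1/2}$, use (14) with strips of height of order $n^{-1/2}$. This gives $\Gamma_n(\mathcal V,W)\le Ch\sqrt n$. A bounded number of such unknown curves therefore leaves the classical pointwise rate unchanged, for every Hölder exponent of $f$.

### 5.2. *A smooth surface*

Let $1\le k<d$ and $\alpha>0$. Let $\mathcal V$ consist of the graphs of the maps $[0,1]^k\to[0,1]^{d-k}$ whose coordinates have $C^\alpha$ norm at most 1. The $\epsilon$-entropy of this class in the uniform norm is $O(\epsilon^{-k/\alpha})$ (Kolmogorov and Tikhomirov, 1961). So (14) with $v\asymp\epsilon^{d-k}$ gives $\Gamma_n\le Cn^{k/(k+\alpha(d-k))}$, in agreement with (Arias-Castro *et al.*, 2005).

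Let $h^{k+\alpha(d-k)}=1/n$, and take of the order of $h^{-k}$ cub es of side $h$ in $[0,1]^k$, at mutual distance at least $h$. Use as cells their products with $[1/2,1/2+ch^\alpha]^{d-k}$. A constant plus a sum of disjoint smooth bumps interpolates any choice of one point per cell. Hence, by (4) and (15), for large $n$,

$$c\Big(n^{-1/2}+\frac{n^{-\kappa}}{\log^2n}\Big)\le R_n(\mathcal V)\le C\big(n^{-1/2}+n^{-\kappa}\big),\qquad\kappa=\frac{\alpha(d-k)}{k+\alpha(d-k)}. \tag{16}$$

The rate $n^{-1/2}$ is attainable exactly when $\alpha(d-k)\ge k$.

### 5.3. *A convex surface*

Let $d\ge2$, and let $\mathcal V$ consist of the boundaries of the compact convex subsets of $E$. The $\epsilon$-entropy of these convex sets for the Hausdorff distance is $O(\epsilon^{-(d-1)/2})$ (Bronshtein, 1976). So (14) with $v\asymp\epsilon$ gives $\Gamma_n\le Cn^{(d-1)/(d+1)}$.

The ball inscribed in $E$ contains of the order of $n^{(d-1)/(d+1)}$ disjoint caps of volume $1/n$. Points chosen in distinct caps are in convex position. Thus (16) holds with $\kappa=2/(d+1)$, and the rate $n^{-1/2}$ is attainable exactly when $d\le3$.

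## REFERENCES

E. AAMARI, C. BERENFELD (2024), *A theory of stratification learning*, arXiv:2405.20066.

E. ARIAS-CASTRO, D. L. DONOHO, X. HUO, C. A. TOVEY (2005), *Connect the dots: how many random points can a regular curve pass through?*, Advances in Applied Probability, 37, 571-603.

S. BOUCHERON, G. LUGOSI, P. MASSART (2000), *A sharp concentration inequality with applications*, Random Structures and Algorithms, 16, 277-292.

E. M. BRONSHTEIN (1976), *ε-entropy of convex sets and functions*, Siberian Mathematical Journal, 17, 393-398.

A. CARPENTIER, S. DELATTRE, E. ROQUAIN, N. VERZELEN (2021), *Estimating minimum effect with outlier selection*, Annals of Statistics, 49, 272-294.

M. A. FISCHLER, R. C. BOLLES (1981), *Random sample consensus*, Communications of the ACM, 24, 381-395.

K. FRANKSTON, J. KAHN, B. NARAYANAN, J. PARK (2021), *Thresholds versus fractional expectation-thresholds*, Annals of Mathematics, 194, 475-495.

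L. GAVALAKIS, I. KONTOYIANNIS (2021), *An information-theoretic proof of a finite de Finetti theorem*, Electronic Communications in Probability, 26.

C. R. GENOVESE, M. PERONE-PACIFICO, I. VERDINELLI, L. WASSERMAN (2012), *Manifold estimation and singular deconvolution under Hausdorff loss*, Annals of Statistics, 40, 941-963.

A. N. KOLMOGOROV, V. M. TIKHOMIROV (1961), *ε-entropy and ε-capacity of sets in functional spaces*, American Mathematical Society Translations, Series 2, 17, 277-364.

O. LEPSKI, A. NEMIROVSKI, V. SPOKOINY (1999), *On estimation of the $L_r$ norm of a regression function*, Probability Theory and Related Fields, 113, 221-253.

N. LITTLESTONE, M. WARMUTH (1986), *Relating data compression and learnability*, technical report, University of California, Santa Cruz.

H. LIU, C. GAO (2019), *Density estimation with contamination: minimax rates and theory of adaptation*, Electronic Journal of Statistics, 13, 3613-3653.

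P. RAGHAVENDRA, N. TAN (2012), *Approximating CSPs with global cardinality constraints using SDP hierarchies*, Proceedings of the ACM-SIAM Symposium on Discrete Algorithms.

R. SABRE, *Nonparametric density estimation of continuous part of a mixed measure*, Statistica.

A. SAHA, A. RAMDAS (2025), *Density estimation with atoms, and functional estimation for mixed discrete-continuous data*, arXiv:2508.01706.

M. TALAGRAND (1987), *The Glivenko-Cantelli problem*, Annals of Probability, 15, 837-870.

Y. WU, P. YANG (2019), *Chebyshev polynomials, moment matching, and optimal estimation of the unseen*, Annals of Statistics, 47, 857-883.

## SUMMARY

*The continuous part of a mixed measure with an unknown singular set: minimax bounds for arbitrary families of null sets*

A sample of size $n$ is drawn from a bounded density on a cube plus a singular measure. The singular measure is carried by $q$ unknown members of an arbitrary Borel family of null sets. For $q\ge\log n$, the minimax risk for the mass of either part is $n^{-1/2}+\Gamma_n/n$ up to a factor of order $\log^4n$. Here $\Gamma_n$ is the expected largest number of points, among $n$ uniform ones, that $q$ members can contain. A weaker lower bound holds for every $q$. The proof shows that a family which can pass through many selected random points can, with few unions, pass through an entire independent sample. We also give a pointwise upper bound for the density. For translation invariant families we determine, up to a factor $n^{o(1)}$, the number of singular pieces that allows uniformly consistent density estimation.
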